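# Linearly Representable Submodular Functions over Several Fields: Parallel Algorithms and a Round Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gurjar and Rathi showed that a function $\sum_{j\le \ell} r_j(S)+\sum_{j>\ell} r_j(E\setminus S)$ can be minimized in randomized NC when the $r_j$ are rank functions of families of subspaces over one common field. We ask what happens when there is no common field.

Suppose that the summands over one field have any dimension, and that every other summand has dimension at most $n$, over a field of its own. We find a minimizing set in randomized parallel time $n$ times a polylogarithmic factor, with polynomially many processors, however many summands there are. The small summands need not be linear. The problem stays in randomized NC if they are arbitrary integer polymatroid rank functions, given by oracles, whose values are polynomially bounded and can increase only polylogarithmically many times along a chain of sets.

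We also show that a polynomial dependence on $n$ is necessary for black-box algorithms. With only two fields, and polynomially many adaptive rank queries to each in every round, $\Omega(\sqrt{n/\log n})$ rounds are needed. The parallel complexity of the problem with explicit representations of large dimension remains open.

**Keywords and phrases** Submodular Minimization, Parallel Algorithms, Matroid Intersection, Polymatroids, Adaptivity

## 1 Introduction

A function $f\colon 2^E\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq E$. Such a function can be minimized in polynomial time from a value oracle [12]. It cannot in general be minimized in few parallel rounds: with polynomially many queries, $\tilde\Omega(|E|^{1/3})$ rounds are necessary even for polynomially bounded values [4]. Fast parallel algorithms must therefore use some structure of the function.

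**Linearly representable functions.** Write $\bar S=E\setminus S$. A family of subspaces $\{V_e\}_{e\in E}$ has the rank function $S\mapsto\dim\sum_{e\in S}V_e$. Gurjar and Rathi [13] call a function *linearly representable* (LR) over $\mathbb F$ if it is a sum of such rank functions over $\mathbb F$, each applied to $S$ or to $\bar S$. They minimize LR functions in randomized NC (RNC), and ask which other classes admit parallel algorithms.

Their algorithm places all the summands in one matrix, so it needs a common field. Algebraic algorithms for matroid intersection have the same requirement [15, 20]. A common field need not exist. The Fano matroid is representable only in characteristic two, and the non-Fano matroid only in the other characteristics. Each summand can still be minimized quickly by itself. Can the sum?

**Earlier work on sums.** Sums of simple submodular functions are usually minimized with an oracle for each summand; see [9]. The closest result to ours is due to Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu [3]. If values are polynomially bounded and every summand depends on at most $a$ elements, they need $\tilde O(a^2)$ rounds of oracle calls and maximum flow computations. A summand of dimension three can already depend on all of $E$, and then their bound is polynomial in $|E|$. Parallel algorithms are also known when the whole function has a small range [5] or a small minimizer [11]. A sum of many small summands need have neither.

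### Our contributions

A *polymatroid rank function* is a non-decreasing submodular function $r\colon 2^E\to\mathbb Z$ with $r(\emptyset)=0$. We study functions

$$f(S)=g(S)+\sum_{j=1}^{\ell} r_j(S)+\sum_{j=\ell+1}^{k} r_j(\bar S),\tag{1}$$

where the $r_j$ are polymatroid rank functions and $g$ is an explicitly given LR function, of any dimension, over a field $\mathbb F$. All fields in our algorithms are $\mathbb Q$ or explicitly given finite fields.

▶ **Theorem 1** (Several fields). *In (1), let each $r_j$ be given by a family of subspaces of $\mathbb F_j^{\,n}$, for arbitrary fields $\mathbb F_j$. Let $N$ be the input size. A minimizing set can be found by a randomized algorithm in parallel time $n\cdot\mathrm{polylog}(N)$ with $\mathrm{poly}(N)$ processors.*

The number of summands and the size of $E$ enter the time only through logarithms. For small summands, linearity can be replaced by a combinatorial condition.

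▶ **Definition 2** (Height). *The height of $r$ is the largest $d$ for which there are sets $S_0\subset S_1\subset\dots\subset S_d$ with $r(S_0)<r(S_1)<\dots<r(S_d)$.*

The height is at most $r(E)$, and at most the number of elements on which $r$ depends.

▶ **Theorem 3** (Summands of small height). *In (1), let each $r_j$ be given by a value oracle, with height at most $d$ and $r_j(E)\le W$. Let $N$ be the sum of $k$, $|E|$, $W$ and the size of $g$. A minimizing set can be found by a randomized algorithm in parallel time $\mathrm{poly}(d,\log N)$ with $\mathrm{poly}(N)$ processors, a query counting as one step.*

For polylogarithmic $d$ and polynomial $W$, this is an RNC algorithm. The class contains all LR functions and all sums of polynomially bounded integer submodular functions of few variables. It also contains sums of arbitrary matroid rank functions of small rank, such as that of the Vámos matroid.

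Both algorithms use randomness only to solve linear matroid intersection. By [14], they can be made deterministic with quasi-polynomially many processors. An NC algorithm for that subroutine would remove the randomness altogether; see [7] for recent progress, which we do not use.

**The dependence on the dimension.** Consider the following *round model*. The summands are split into groups, with one process for each group. In a round, each process first receives everything learned in earlier rounds. It then makes up to $q$ value queries, adaptively, to the summands of its own group. Computation is free.

Our algorithms fit this model with polynomial $q$, even when every summand is a group by itself. They take $O(n\log(2kn))$ rounds if every $r_j(E)\le n$, and $O(d^2\log^2(2kW))$ rounds for height $d$. The next theorem holds with only two groups.

▶ **Theorem 4** (Lower bound). *Let $n$ be a multiple of $4$, let $q\ge1$, and put $s=\lceil\sqrt{n\ln(qn)}\,\rceil$. Suppose that $L=\lfloor n/(5s)\rfloor\ge1$. There is a distribution on pairs of matroids $M_1,M_2$, on a set of $Ln\le n^{3/2}$ elements, with the following properties.*

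1. *Each $M_i$ is a direct sum of matroids of rank at most $n$ on at most $2n$ elements. These are representable over every sufficiently large field.*
2. *Let the summands of $M_1$ form one group and those of $M_2$ the other. No randomized algorithm with $L$ rounds computes $\min_S\,(\mathrm{rank}_{M_1}(S)+\mathrm{rank}_{M_2}(\bar S))$ with probability $2/3$.*

Think of $M_1$ and $M_2$ as represented over different fields. In one round, a process can compute the smallest minimizer of its own rank function plus any known submodular function, polynomially many times over. So using the algorithm of [13] for each field as a black box requires $\Omega(\sqrt{n/\log n})$ rounds.

In terms of the ground set, this is $\tilde\Omega(|E|^{1/3})$. The exponent is that of [4], but the bound of [4] counts rounds of non-adaptive queries. Theorem 4 also shows that, in this model, a polynomial dependence on $a$ in [3] cannot be avoided. It does not apply to algorithms that read the representations.

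### Further applications

Among the standard examples of submodular functions, entropy is one that need not be LR. Consider a table whose columns are indexed by $E$. Let $H(S)$ be the entropy of a uniformly random row restricted to $S$. Each set $S$ partitions the rows according to their entries in $S$. The table is *quasi-uniform* if, for each $S$, the classes of this partition have equal size.

For example, let the rows be the elements of a finite group, and let each column record the coset of some subgroup [6]. Such entropies can violate Ingleton's inequality [19], which all linear rank functions satisfy [17].

▶ **Corollary 5.** *Let $H_1,\dots,H_k$ be the entropy functions of explicitly given quasi-uniform tables. Let $w\in\mathbb Q^E$ and $1/\varepsilon$ be polynomially bounded. A set minimizing $\sum_{j\le\ell}H_j(S)+\sum_{j>\ell}H_j(\bar S)+w(S)$ to within additive error $\varepsilon$ can be found in RNC.*

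Section 5 also gives an application to matroid intersection.

### Techniques

We keep a population of integer bases for each summand. Every base gives up some of its mass at one element. The places where this mass can be put back are described by a function of rank one, and rank one is linear over every field. A single instance of linear matroid intersection then steers all the bases of all the summands at once.

The plan of replacing each summand by a local approximation and iterating is from [3]. Lemma 10 adapts the argument of Devanur et al. [8] that is used there. Our elementary step has the shape of the down-up walk on bases [1], with the up step chosen by optimization. What is new is a local approximation whose quality depends on rank or height, and not on the number of variables.

The lower bound chains together the hidden-set matroids of [10, 22]. Splitting a chain into odd and even links is a standard device in convex optimization [2, 23], and an odd/even split also appears in [4].

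## 2 Preliminaries

We write $\chi_v$ for the unit vector of $v\in E$, and $x(S)=\sum_{e\in S}x_e$. We regard a vector as a modular set function.

### 2.1 Bases of polymatroids

For the facts below, see [21]. The *bases* of a polymatroid rank function $r$ are the points of

$$B(r)=\{x\in\mathbb R^E : x(E)=r(E),\ x(S)\le r(S)\text{ for all }S\}.$$

They are non-negative. The vertices of $B(r)$ are the greedy vectors, given by $x_{e_i}=r(\{e_1,\dots,e_i\})-r(\{e_1,\dots,e_{i-1}\})$ for an ordering of $E$. Thus, if $r$ has height $d$, every vertex has at most $d$ nonzero coordinates.

The *slack* $\sigma_x=r-x$ of a base $x$ is non-negative and submodular. Hence

$$\sigma_x(S\cup T),\ \sigma_x(S\cap T)\ \le\ \sigma_x(S)+\sigma_x(T).\tag{2}$$

A set is *tight* if its slack is zero. For $u\ne v$, the *exchange capacity* is

$$\kappa_x(u,v)=\min\{\sigma_x(Z): v\in Z,\ u\notin Z\}.$$

For $\alpha\ge0$, the vector $x-\alpha\chi_u+\alpha\chi_v$ is a base if and only if $\alpha\le\kappa_x(u,v)$. In particular, $\kappa_x(u,v)\le x_u$. Since $r$ is non-decreasing, the minimum is attained by a subset of $\mathrm{supp}(x)\cup\{v\}$.

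We use two sequential algorithms from [12, Chapters 6 and 10]. On a ground set of $a$ elements, with integer values bounded by $W$, time $\mathrm{poly}(a,\log W)$ suffices to minimize a submodular function. It also suffices to write an integer base as a convex combination of vertices.

### 2.2 Linear matroid intersection

▶ **Theorem 6** ([20, 14]). *Given two matroids by matrices over the same field, a largest common independent set can be found in RNC. It can also be found deterministically in polylogarithmic time with quasi-polynomially many processors.*

We make polynomially many calls to this algorithm, and repeat each one often enough that all succeed with high probability.

### 2.3 Thinning a population

The next lemma is the usual approximate Carathéodory argument, derandomized by pairwise independence [18].

▶ **Lemma 7.** *Let $y_1,\dots,y_A\in\mathbb Z_{\ge0}^E$ have $\ell_1$-norm at most $W$, and let $p$ be a rational probability vector. Let $0<\delta\le1$ and $Q\ge4W^2|E|/\delta^2$. One can find a list of $Q$ of the $y_i$, with repetitions, whose mean is within $\ell_1$-distance $\delta$ of $\sum_ip_iy_i$. This is in NC when $Q$ is given in unary.*

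**Proof.** Take a prime $P\ge\max(Q,2AW/\delta)$ of polynomial size. Cut $[0,1)$ into consecutive intervals of lengths $p_i$. For $t\in\{0,\dots,P-1\}$, let $y'_t$ be the vector whose interval contains $t/P$. The number of occurrences of $y_i$ is within $1$ of $Pp_i$. So the mean $\bar y$ of the $y'_t$ is within $AW/P\le\delta/2$ of $\sum_ip_iy_i$.

For uniform $a,b\in\mathbb Z_P$, the indices $a+bi$ with $1\le i\le Q$ are uniform and pairwise independent. The mean of the corresponding vectors therefore has expected squared Euclidean distance at most $W^2/Q$ from $\bar y$. For some $a,b$, its $\ell_1$-distance from $\bar y$ is at most $W\sqrt{|E|/Q}\le\delta/2$. Try all pairs in parallel. ◀

## 3 Parallel algorithm for sums without a common field

We first solve the case in which every $r_j$ has rank one. We then approximate a general summand, near a given base, by an average of sums of rank-one functions. Finally we iterate.

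### 3.1 A special case: summands of rank one

For nonempty $C\subseteq E$, let $\mathbf 1_C(S)$ be $1$ if $S$ meets $C$ and $0$ otherwise. This function is LR over every field. We need both the minimum and a choice of one element from each $C$.

▶ **Lemma 8.** *Let $h(S)=g(S)+\sum_{i\le p}\mathbf 1_{C_i}(S)+\sum_{i>p}\mathbf 1_{C_i}(\bar S)$, where $g$ is LR over $\mathbb F$. With one instance of linear matroid intersection over $\mathbb F$, we can compute $\min h$. We can also choose elements $v_i\in C_i$ such that replacing every $C_i$ by $\{v_i\}$ leaves the minimum unchanged.*

**Proof.** Taking direct sums, write $h(S)=\rho(S)+\rho'(\bar S)$, where $\rho$ and $\rho'$ are rank functions of subspaces spanned by sets $A_e$ and $A'_e$. Each rank-one term has a coordinate of its own. The unit vector of that coordinate belongs to the spanning set of $e$ exactly when $e\in C_i$, and all other spanning vectors vanish there. Add the zero vector to every spanning set.

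Consider the triples $(e,a,a')$ with $a\in A_e$ and $a'\in A'_e$. The vectors $a$ define one matroid on the triples, and the vectors $a'$ define another. Let $J$ be a largest common independent set.

For any $S$, at most $\rho(S)$ triples of $J$ have $e\in S$, and at most $\rho'(\bar S)$ have $e\notin S$. So $|J|\le\min h$.

Conversely, by the matroid intersection theorem, there is a set $P$ of triples with $\mathrm{rank}_1(P)+\mathrm{rank}_2(\bar P)=|J|$. Let $S$ consist of those $e$ for which every $a\in A_e$ occurs in some triple $(e,a,a')\in P$. If $e\notin S$, then for some $a$ all triples $(e,a,a')$ lie in $\bar P$. Hence $\rho(S)\le\mathrm{rank}_1(P)$ and $\rho'(\bar S)\le\mathrm{rank}_2(\bar P)$. Thus $|J|=\min h$.

The unit vector of the $i$-th term occurs in at most one triple of $J$. Let $v_i$ be the element of that triple, or any element of $C_i$ if there is none. After the replacement, $J$ is still a common independent set, so the minimum has not decreased. It has not increased either, since the function has only become smaller. ◀

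### 3.2 Approximating a summand near a base

Let $x$ be an integer base of $r$. A *move* at $x$ is a pair $(u,\alpha)$, where $u\in E$ and $\alpha$ is an integer with $0\le\alpha\le x_u$. Its *target set* and its *function* are

$$C=\{v: x-\alpha\chi_u+\alpha\chi_v\in B(r)\},\qquad \mu=(x-\alpha\chi_u)+\alpha\mathbf 1_C .$$

Note that $u\in C$. We use three properties of $\mu$.

- It is a sum of $r(E)$ functions of rank one: $\alpha$ copies of $\mathbf 1_C$, and the rest with singleton sets.
- We have $\mu\le r$, because $\mu(S)$ is the maximum of $(x-\alpha\chi_u+\alpha\chi_v)(S)$ over $v\in C$.
- The difference $\mu(S)-x(S)$ equals $\alpha$ if $u\notin S$ and $\kappa_x(u,v)\ge\alpha$ for some $v\in S$. Otherwise it is $0$.

A list of moves at $x$ has *rate* $\theta$ if the average of their functions is at least $x+\theta\sigma_x$ on every set. We pad lists to a prescribed length with moves having $\alpha=0$.

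▶ **Lemma 9.** *Suppose that $r(E)\le n$. The list containing $x_u$ copies of $(u,1)$ for every $u$, padded to length $n$, has rate $1/n$.*

**Proof.** Fix $S$. Let $D$ be the set of $u\notin S$ with $\kappa_x(u,v)\ge1$ for some $v\in S$. The functions of the list exceed $x(S)$ by $x(D)$ in total. So we must show that $x(D)\ge\sigma_x(S)$.

By (2), there is a smallest tight set $T\supseteq S$. Suppose that some $u\in T\setminus S$ is not in $D$. Capacities are integers, so every $v\in S$ lies in a tight set avoiding $u$. The union of these sets is tight, contains $S$ and avoids $u$. This contradicts the choice of $T$. Hence $T\setminus S\subseteq D$, and

$$r(S)\le r(T)=x(T)\le x(S)+x(D).\qquad ◀$$

When values are large, unit moves are too slow. We then use one move for each scale.

▶ **Lemma 10.** *Suppose that $r$ has height at most $d$ and $r(E)\le W$. Put $b=\lfloor\log_2W\rfloor+1$, and let $x$ be a vertex of $B(r)$. The list of all moves $(u,2^i)$ with $1\le2^i\le x_u$, padded to length $db$, has rate $1/(d^2b)$.*

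**Proof.** The list fits because $x$ has at most $d$ nonzero coordinates. Fix $S$, and let $U=\mathrm{supp}(x)\setminus S$. If $U=\emptyset$ or $r(S)=0$, then $\sigma_x(S)=0$ and there is nothing to prove. Otherwise, put $m_u=\max_{v\in S}\kappa_x(u,v)$ for $u\in U$.

The powers of two that are at most $m_u$ sum to at least $m_u$, and $m_u\le x_u$. So the functions of the list exceed $x(S)$ by at least $\sum_{u\in U}m_u$ in total. It suffices to show that $\sigma_x(S)\le d\sum_{u\in U}m_u$.

Build $S'\subseteq S$ by adding elements that increase $r$, until $r(S')=r(S)$. By the height bound, $|S'|\le d$. For $u\in U$ and $v\in S'$, let $Z_{uv}$ attain the minimum defining $\kappa_x(u,v)$. Put

$$Z=\bigcup_{v\in S'}\ \bigcap_{u\in U}Z_{uv}.$$

By (2), $\sigma_x(Z)\le\sum_{v\in S'}\sum_{u\in U}\kappa_x(u,v)\le d\sum_{u\in U}m_u$. The set $Z$ contains $S'$, so $r(Z)\ge r(S)$. It avoids $U$, so $x(Z)\le x(S)$. Therefore $\sigma_x(S)\le\sigma_x(Z)$. ◀

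### 3.3 Reduction to the special case

We treat two settings together.

- **(a)** Every $r_j(E)\le n$. A *member* is any integer base. Set $W=K=n$ and $\theta=1/n$, and use the lists of Lemma 9.
- **(b)** Every $r_j$ has height at most $d\le W$, and $r_j(E)\le W$. A *member* is a vertex. Set $K=db$ and $\theta=1/(d^2b)$, and use the lists of Lemma 10.

Put $\delta=\theta/(4k)$ and $Q=\lceil4W^2|E|/\delta^2\rceil$. For each $j$, we keep a list of $Q$ members of $B(r_j)$. Let $x_j$ be their mean, and let $\mathbf x=(x_1,\dots,x_k)$. Initially, each list consists of copies of one greedy vector.

For set functions $h_1,\dots,h_k$, let $f[h_1,\dots,h_k]$ be the function (1) with $h_j$ in place of $r_j$. Since $x_j\le r_j$, we have $f[\mathbf x]\le f$. We measure progress by the gap

$$\Delta(\mathbf x)=\min f-\min f[\mathbf x],$$

which lies between $0$ and $kW$. One round consists of the following steps.

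1. For every member, compute the target sets of its $K$ moves. Let $h_j$ be the average of the $QK$ move functions belonging to $r_j$. Put $F=f[h_1,\dots,h_k]$.

2. Apply Lemma 8 to $QK\cdot F$. For a move $(u,\alpha)$ at $x$, it selects elements $v_1,\dots,v_\alpha$ of the target set. The function of the move is thereby replaced by the vector $x-\alpha\chi_u+\sum_i\chi_{v_i}$. For $\alpha\ge1$, this is the average of the integer bases $x-\alpha\chi_u+\alpha\chi_{v_i}$. For $\alpha=0$, it is $x$. Let $x'_j$ be the mean of the $QK$ vectors belonging to $r_j$.

3. In setting (b), write each of these integer bases as a convex combination of vertices. In both settings, $x'_j$ is now an explicit convex combination of polynomially many members. Use Lemma 7 to select $Q$ members whose mean $x''_j$ is within $\ell_1$-distance $\delta$ of $x'_j$. They form the new list.

▶ **Lemma 11.** $\Delta(\mathbf x'')\le(1-\theta)\Delta(\mathbf x)+\theta/4$.

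**Proof.** Averaging the rate inequality over the members gives $h_j\ge(1-\theta)x_j+\theta r_j$. Hence $F\ge(1-\theta)f[\mathbf x]+\theta f$ on every set. By Lemma 8,

$$\min f[\mathbf x']=\min F\ge(1-\theta)\min f[\mathbf x]+\theta\min f .$$

Step 3 changes the value of each set by at most $k\delta=\theta/4$. ◀

After $T=\lceil\theta^{-1}\ln(4kW)\rceil$ rounds, the gap is at most $(1-\theta)^TkW+1/4\le1/2$. Since $f$ takes integer values, $\min f=\lceil\min f[\mathbf x]\rceil$. We compute this number by applying Lemma 8 to $Q\cdot f[\mathbf x]$.

To find a minimizing set, recall that the minimizers of $f$ are closed under intersection. An element $e$ lies in the smallest minimizer if and only if $\min(f+\mathbf 1_{\{e\}})>\min f$. The extra term can be absorbed into $g$. So $|E|+1$ parallel runs of the algorithm give the smallest minimizer.

**Proof of Theorem 1.** Use setting (a), so that $T=O(n\log(2kn))$. The initial greedy vectors are obtained from matrix ranks, in NC.

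In Step 1, we must test whether vectors $y=x-\chi_u+\chi_v$ are bases of $r_j$. Here $y\ge0$ and $y(E)=r_j(E)$. So $y$ is a base if and only if $\min_S(r_j(S)+y(\bar S))=r_j(E)$. This is decided by Lemma 8 over $\mathbb F_j$, and all the tests run in parallel. Step 2 is one instance of polynomial size over $\mathbb F$. Step 3 is in NC. Each round thus takes polylogarithmic time. ◀

**Proof of Theorem 3.** Use setting (b), so that $T=O(d^2\log^2(2kW))$. Each capacity needed in Step 1 is a submodular minimization over at most $d$ elements of $\mathrm{supp}(x)$.

Each base $y$ in Step 3 has a support $Y$ of at most $d+1$ elements. Since $r_j(Y)\ge y(Y)=r_j(E)$, it is a base of the restriction of $r_j$ to $Y$. The vertices of that restriction, padded with zeros, are vertices of $B(r_j)$.

Both tasks therefore take sequential time $\mathrm{poly}(d,\log W)$, by Section 2.1, and all their instances run in parallel. The rest of a round takes time $\mathrm{polylog}(N)$. ◀

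Step 2 makes no queries, and Steps 1 and 3 treat each summand separately. With value oracles, Step 1 of setting (a) can also be done by submodular minimization. This proves the upper bounds in the round model stated in Section 1.

## 4 A lower bound for two fields

We prove Theorem 4. The instance passes a hidden set along a chain of small matroids, which belong alternately to $M_1$ and $M_2$. Each link looks like a uniform matroid until the set entering it is known.

**The links.** Let $G$ have $2p$ elements, where $p\in\{n,n/2\}$, and let $K\subseteq G$ have $p$ elements. Let $U(G)$ be the uniform matroid of rank $p$ on $G$. Let $U(G,K)$ be the matroid in which $I$ is independent when

$$|I|\le p\quad\text{and}\quad|I\cap K|\le p/2+s .$$

This is a laminar matroid of rank $p$. Since $s\le n/5\le p/2$, it is represented by generic vectors in dimension $p$, with the vectors of $K$ generic in a subspace of dimension $p/2+s$. Such vectors exist over every sufficiently large field.

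**The chain.** Let $E$ be the disjoint union of sets $E_1,\dots,E_L$ of size $n$. Choose subsets $H_t\subset E_t$ of size $n/2$, uniformly and independently. Toss an independent fair coin. Define matroids $N_0,\dots,N_L$ as follows.

- $N_0$ is on $E_1$, and its independent sets are the subsets of $H_1$.
- For $1\le t<L$, $N_t=U(E_t\cup E_{t+1},K_t)$, where $K_t=H_t\cup(E_{t+1}\setminus H_{t+1})$.
- $N_L=U(E_L)$ if the coin shows heads. Otherwise $N_L=U(E_L,K_L)$, where $K_L=H_L$.

Let $M_1$ be the direct sum of the $N_t$ with $t$ odd, and $M_2$ the direct sum of those with $t$ even. Both are matroids on $E$ of rank $Ln/2$.

▷ **Claim 12.** $M_1$ and $M_2$ have a common base if and only if the coin shows heads.

*Proof.* For heads, $\bigcup_tH_t$ is a common base.

Now let $I$ be any common base. It meets the ground set of each $N_t$ in a base of $N_t$. So $I\cap E_1=H_1$, and by induction $|I\cap E_t|=n/2$ for all $t$. Put $a_t=|I\cap H_t|$. For $1\le t<L$, the constraint on $K_t$ reads

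$$a_t+(n/2-a_{t+1})\le n/2+s .$$

Hence $a_L\ge n/2-(L-1)s$. For tails, we also have $a_L\le n/4+s$. Together these give $Ls\ge n/4$, whereas $Ls\le n/5$. ◁

By the matroid intersection theorem, the minimum in Theorem 4 therefore reveals the coin.

▷ **Claim 13.** Fix $t\ge1$ and a subset $S$ of the ground set $G$ of $N_t$. With probability at least $1-(qn)^{-2}$, the set $S$ has the same rank in $N_t$ as in $U(G)$.

*Proof.* Fix $S'\subseteq S$ of size $\min(|S|,p)$. If the ranks differ, then $S'$ is dependent, so $|S'\cap K_t|>p/2+s$. The variable $|S'\cap K_t|$ is a sum of at most two independent hypergeometric variables, and its mean is $|S'|/2\le p/2$. Hoeffding's bound for sampling without replacement [16] applies to it. The probability is at most $e^{-2s^2/n}\le(qn)^{-2}$. ◁

**Proof of Theorem 4.** Fix the random bits of an algorithm with $L$ rounds. Consider a *modified execution*. In round $i$, queries to $N_t$ with $t<i$ are answered truthfully. Queries to $N_t$ with $t\ge i$ are answered as in the uniform matroid. We stop each process after $q$ queries in a round. No query to $N_L$ is ever answered truthfully by this rule, so the output is independent of the coin.

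Consider one process in round $i$. Let $t^*$ be the least index in its group with $t^*\ge i$. If there is none, all its answers are truthful. Otherwise, the truthful answers that it has seen come from two sources.

- Earlier rounds contribute answers from $N_t$ with $t\le i-2\le t^*-2$.
- The current round contributes answers from its own group with $t<i$. By parity, these also have $t\le t^*-2$.

All these matroids are determined by $H_1,\dots,H_{t^*-1}$. So the queries of this process in this round are determined by those sets as well. The matroids $N_t$ with $t\ge t^*$ are independent of them. By Claim 13, each query to such a matroid receives a wrong answer with probability at most $(qn)^{-2}$.

There are at most $2Lq$ queries. The real and modified executions thus coincide except with probability $2Lq(qn)^{-2}\le1/10$. The algorithm determines the coin with probability at most $1/2+1/10<2/3$. ◀

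## 5 Applications

A modular function with integer coefficients given in unary is LR up to an additive constant. Indeed, $-\mathbf 1_{\{e\}}(S)=\mathbf 1_{\{e\}}(\bar S)-1$. We absorb such terms into $g$.

### 5.1 Entropy functions

**Proof of Corollary 5.** Consider a quasi-uniform table with at most $m$ rows, and let $\pi(S)$ be the partition induced by $S$. If $S\subset T$ and $\pi(S)\ne\pi(T)$, then the class size of $\pi(T)$ is a proper divisor of that of $\pi(S)$. So the partition changes at most $\log_2m$ times along a chain.

It remains to round $H$ to integers while preserving submodularity and height. Fix a positive integer $D$. Let $A(S)$ be an integer within $1$ of $D\cdot H(S)$, computed from $\pi(S)$ alone, with $A(\emptyset)=0$. Let $c(S)$ be the number of unordered pairs of rows that agree on $S$. This function is non-increasing and supermodular. Define

$$r(S)=A(S)+4\big(c(\emptyset)^2-c(S)^2\big).$$

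Along a chain, $r$ is constant while the partition is unchanged. When the partition changes, $A$ drops by at most $2$ and the second term rises by at least $4$. Thus $r$ is non-decreasing and has height at most $\log_2m$.

To check submodularity, take sets $S,T$. If $\pi(S\cap T)=\pi(S)$, then $\pi(S\cup T)=\pi(T)$, and the submodular inequality holds with equality. The same is true with $S$ and $T$ exchanged.

In the remaining case, let $\alpha,\beta,\sigma,\tau$ be the values of $c$ on $S\cap T$, $S\cup T$, $S$ and $T$. Then $\alpha>\sigma,\tau\ge\beta\ge0$ and $\tau-\beta\le\alpha-\sigma$. Hence

$$\alpha^2+\beta^2-\sigma^2-\tau^2\ \ge\ (\alpha-\sigma)(\alpha+\sigma-\tau-\beta)\ \ge\ (\alpha-\sigma)(\alpha-\tau)\ \ge\ 1 .$$

The second term of $r$ therefore satisfies the submodular inequality with a margin of $4$. This covers the four rounding errors in $A$.

We have $|r-D\cdot H|\le1+m^4$, and $r$ can be evaluated in NC. Do this for every table, and round $Dw$ to integers. The resulting function differs from $D$ times the objective by at most $\Gamma=k(1+m^4)+|E|$. Take $D=\lceil2\Gamma/\varepsilon\rceil$ and apply Theorem 3. ◀

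Quasi-uniformity was used only to bound the height. For arbitrary tables, the same proof gives parallel time polynomial in $d$ and the logarithm of the input size, where $d$ is the largest number of times a partition changes along a chain.

### 5.2 Matroid intersection and summands of few variables

The matroid intersection theorem and Theorem 3 give the following.

▶ **Corollary 14.** *Let each of two matroids be given as a direct sum of an explicitly represented matroid over $\mathbb F$ and any number of matroids of polylogarithmic rank, the latter by rank oracles. The size of a largest common independent set can be computed in RNC relative to these oracles.*

Finally, let $h$ be an integer submodular function with $|h|\le W$ that depends only on a set $A$ of $a$ elements. Then $h(S)-h(\emptyset)+2W|S\cap A|$ is a polymatroid rank function of height at most $a$. So Theorem 3 covers the sums considered in [3], and allows an arbitrary LR function to be added to them.

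## 6 Discussion

For summands of rank at most $n$, and polynomially many queries, we have placed the number of rounds between $\sqrt n$ and $n$, up to logarithmic factors. In particular, polylogarithmically many rounds suffice in the worst case only when the rank is polylogarithmic. We do not know the correct exponent.

We have not settled the explicit problem in large dimension. Given a binary matroid and a ternary matroid by matrices, can their intersection be solved in RNC? By Theorem 4, black-box use of the two rank functions does not work for general fields, but we have no hardness result for algorithms that read the matrices.

Our moves rely on monotonicity and on bases of small support. Two natural classes lack one of these properties: sums of non-monotone submodular functions of bounded range, and entropy functions of arbitrary tables. It would be interesting to know whether they can be minimized in RNC.
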